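# Entropy estimation for log-concave distributions: root-N accuracy ends at dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the Shannon entropy of an arbitrary log-concave density on $\mathbb R^m$, with $m$ fixed, from $N$ independent observations. For $m\le3$ we construct an estimator that is efficient uniformly over the class, and show that the minimax mean square error is asymptotic to $m/N$. For $m\ge4$ no estimator is $\sqrt N$-consistent at every log-concave density, and the minimax root mean square error is $N^{-2/(m+1)}$ up to logarithmic factors. The lower bound holds arbitrarily near every generalized Gaussian distribution with shape parameter $s\ge1$. We deduce the corresponding results for maximum entropy test statistics.

## 1 Introduction

We ask how accurately the differential entropy
$$H(f)=-\int_{\mathbb R^m}f(x)\log f(x)\,dx$$
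can be estimated when $f$ is only known to be log-concave.

Cadirci, Evans, Leonenko and Makogin (2020) test for generalized Gaussianity by comparing an entropy estimate with the largest entropy that a sample moment allows. They prove $L^2$ consistency of the $k$th nearest neighbour version of the estimator of Kozachenko and Leonenko (1987), and their appendix collects entropy bounds for log-concave densities. This class contains their null distributions when $s\ge1$ and is a natural class of alternatives. Devroye and Györfi (2021) characterised $L^1$ consistency for $k=1$. Berrett, Samworth and Yuan (2019) obtained efficient estimators in every dimension under smoothness assumptions, and Han, Jiao, Weissman and Wu (2020) found minimax rates over Lipschitz balls. These rates do not cover the log-concave class, whose members may be arbitrarily steep or discontinuous.

Cule, Samworth and Stewart (2010) proposed using the entropy of the log-concave maximum likelihood estimator. For the density itself, the minimax squared Hellinger risk is $N^{-2/(m+1)}$ for $m\ge2$, up to logarithms (Kim and Samworth, 2016; Kur, Dagan and Rakhlin, 2019). One would expect entropy to be much easier. Convex functions have two derivatives in an average sense, so the smoothness threshold $m/4$ of Birgé and Massart (1995) suggests root-$N$ accuracy up to dimension eight. Uniform densities on convex bodies are no obstacle either, since volume can be estimated faster than root-$N$ (Baldin and Reiß, 2016).

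We show that the threshold is dimension three. In higher dimensions, entropy is easier to estimate than the density by only a logarithmic factor. At $m=3$, this factor is what makes efficient estimation possible. We do not determine the exact power of the logarithm for $m\ge4$, and we make no claim about computing time.

We use polynomial approximation and moment matching, following Lepski, Nemirovski and Spokoiny (1999), Jiao et al. (2015), Wu and Yang (2016) and Han et al. (2020). The use of spherical caps in the lower bound follows Kim and Samworth (2016). The new ingredients are a system of data-dependent windows, modelled on the Macbeath regions of convex geometry, and a line segment of log-concave boundary profiles along which entropy is hard to approximate.

Section 2 contains the main theorem and the estimator, Section 3 the lower bound, and Section 4 the application to test statistics. The geometric lemmas are proved in Appendix A.

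## 2 Entropy estimation

Let $\mathcal F_m$ be the class of upper semicontinuous log-concave densities on $\mathbb R^m$, and let $X_1,\dots,X_N$ be independent with density $f\in\mathcal F_m$. Write $\|Y\|_2=(\mathbb EY^2)^{1/2}$ and
$$R_m(N)=\inf_{\widehat H}\sup_{f\in\mathcal F_m}\|\widehat H-H(f)\|_2,\qquad H_N^*=-\frac1N\sum_{i=1}^N\log f(X_i).$$
An estimator is *efficient* if it differs from the oracle $H_N^*$ by $o(N^{-1/2})$ in $L^2$. Put
$$L=\log N,\qquad\alpha=\frac2{m+1},\qquad\delta_N=(L/N)^\alpha .$$
We write $P_f$ for the law with density $f$ and $|K|$ for volume. Unless stated otherwise, positive constants $c,C$ depend only on $m$, and $N$ is large in terms of $m$.

**Theorem 1 (Main theorem).** *Fix $m\ge1$.*

*(a) There is an estimator $\widehat H_N$ such that*
$$\sup_{f\in\mathcal F_m}\|\widehat H_N-H_N^*\|_2\le CN^{-1/2-c}+C\delta_N\frac{(\log L)^{m+2}}{L^2}.$$

*(b) If $m\le3$, then $\widehat H_N$ is efficient uniformly over $\mathcal F_m$, and $NR_m(N)^2\to m$.*

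*(c) If $m\ge4$, then*
$$c\,\frac{\delta_N}{L^{1+\sqrt5}}\le R_m(N)\le C\delta_N\frac{(\log L)^{m+2}}{L^2}.$$
*Moreover, every sequence of estimators fails to be $\sqrt N$-consistent at some fixed $f\in\mathcal F_m$.*

**Remark 1.** If a probability density $\hat f$ is fitted to part of the sample and $-\log\hat f$ is averaged over the rest, the bias is the Kullback–Leibler risk of $\hat f$. For $m\ge2$ its worst-case value is at least $cN^{-\alpha}$, by Kim and Samworth (2016). No such estimator is uniformly efficient for $m=3$ or rate optimal for $m\ge4$.

### The estimator

Randomisation is allowed, since averaging it out does not increase an $L^2$ error. We assume $m\ge2$. For $m=1$, append independent uniform $[0,1]$ coordinates and use the result for $m=2$. Split the indices into halves $I_1$ and $I_2$.

*Pilot density.* Let $\varepsilon=C_0L/N$. Call $f,g\in\mathcal F_m$ *close* if
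$$\big|\sqrt{P_f(E)}-\sqrt{P_g(E)}\big|\le\sqrt\varepsilon\quad\text{for all ellipsoids }E.$$
Let $\widehat P$ be the empirical measure of the first half. Ellipsoids have finite VC dimension $D$. The relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) gives
$$\mathbb P\Big(\sup_E\big|\widehat P(E)^{1/2}-P_f(E)^{1/2}\big|>y\Big)\le8(2|I_1|+1)^De^{-|I_1|y^2/4}.$$
Fix a sequence that is $L^1$-dense in $\mathcal F_m$, and let $g$ be its first member with $\sup_E|\widehat P(E)^{1/2}-P_g(E)^{1/2}|\le\sqrt\varepsilon/2$. Take $y=\sqrt\varepsilon/4$ and $C_0$ large. Then, with probability at least $1-N^{-9}$, such a $g$ exists and is close to $f$.

*Windows.* Define
$$M_g(x)=\int\min\{g(x+v),g(x-v)\}\,dv,\qquad K_g(x)=\{v:\ g(x\pm v)\ge g(x)/2\},$$
where both signs are required. The function $M_g\le1$ is continuous, vanishes at infinity, and is log-concave by Prékopa's theorem. Where it is positive, $K_g(x)$ is a symmetric convex body and $M_g\asymp g|K_g|$. Also $\max M_g\ge c$. The last two estimates are proved in Lemma 4.

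Let $o$ maximise $M_g$, and let $G=\{M_g\ge A\varepsilon\}$ with $A$ as in Lemma 1 below. Put $x'=x$ for $x\in G$. For $x\notin G$, let $x'$ be the point where the segment $[o,x]$ meets $\partial G$. Since $1/m+1/(m+2)>\alpha$, we may fix $\beta$ with
$$\alpha-\frac1{m+2}<\beta<\frac1m .$$
Set
$$q(x)=g(x'),\qquad\rho(x)=L^{-6}\big(\varepsilon/M_g(x')\big)^\beta,\qquad W_x=\rho(x)K_g(x').$$
The analysis uses the unknown ratios
$$t(x)=\frac{f(x)}{q(x)},\qquad\bar t(x)=\frac{P_f(x+W_x)}{q(x)|W_x|}$$
and the function $\eta=(\varepsilon/M_g)^{1/(m+2)}$. Note that $\rho\le\eta$ on $G$.

**Lemma 1.** *There are $A,T\ge2$, depending only on $m$, such that the following hold whenever $f$ and $g$ are close.*

*(i) Everywhere, $t,\bar t\le T$. On $G$, we have $t\ge1/2$, $|t-1|\le C\eta$ and $|\bar t-t|\le C\rho$.*

*(ii) $P_f(G^c)\le C\delta_N$. The integral $\int_Gf\,(\varepsilon/M_g)^\gamma$ is at most $CN^{-c}$ if $\gamma>0$, and at most $C\delta_N$ if $\gamma>\alpha$, with constants that also depend on $\gamma$.*

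*(iii) For every $y\ge2$,*
$$\int_{G^c}q\,|\bar t-t|\le CL^{-6}\delta_N,\qquad\int_{G^c}q\min\{1,y\sqrt t\}\le C(\log y)^m\delta_N.$$

*(iv) For every $y\in\mathbb R^m$, we have $\int\mathbf 1\{y\in x+W_x\}\,|W_x|^{-1}dx\le C$.*

The proof is in Appendix A. We also need a polynomial approximation to $\varphi(t)=t\log t-t$.

**Lemma 2.** *For large $j$ there is a polynomial $P(t)=\sum_{r=1}^jp_rt^r$ with $P'(1)=0$ such that, on $[0,T]$,*
$$|P(t)-\varphi(t)|\le C\min\{j^{-2}(t-1)^4,\ j^2\sqrt t\},\qquad|P^{(r)}(t)|\le Cj^{2r}\quad(r\ge0).$$

*Proof.* Let $\varphi_3$ be the cubic Taylor polynomial of $\varphi$ at $1$. The function $(\varphi-\varphi_3)/(t-1)^4$ equals $a(t)\,t\log t+b(t)$, with $a,b$ smooth on $[0,T]$. The best uniform approximation of degree $j$ to $t\log t$ has error $O(j^{-2})$; see Wu and Yang (2016). By Jackson's theorem the same holds for $a$ and $b$.

Hence the quotient has an approximation $Q$ of degree $j-4$ with error $O(j^{-2})$. Adding a constant makes $Q$ exact at $0$. Take $P=\varphi_3+(t-1)^4Q$. Markov's inequality for polynomials gives the derivative bounds. Together with $P(0)=0$ and $|\varphi|\le C\sqrt t$, these give the bound $Cj^2\sqrt t$. ∎

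*Bias correction.* Take $j=\lfloor\kappa L/\log L\rfloor$, where $\kappa=\kappa(m)>0$ is chosen below. Let $\nu$ be an independent Poisson variable with mean $n=N/4$, and let $\Pi$ consist of the first $\nu$ observations of the second half. Put $Y_x=\#(\Pi\cap(x+W_x))$ and $\lambda_x=nq(x)|W_x|$. Define
$$U=\int q(x)\sum_{r=1}^jp_r\frac{Y_x(Y_x-1)\cdots(Y_x-r+1)}{\lambda_x^r}\,dx,$$
$$\widetilde H_2=-\frac1{|I_2|}\sum_{i\in I_2}\log q(X_i)-1-U.$$
Exchange the halves to define $\widetilde H_1$, and let $\widetilde H=(|I_1|\widetilde H_1+|I_2|\widetilde H_2)/N$.

Finally, put $H_0=\log|\det(X_2-X_1,\dots,X_{m+1}-X_1)|$, and let $\widehat H_N$ be the projection of $\widetilde H$ onto $[H_0-N,H_0+N]$. If a pilot does not exist, or a Poisson variable exceeds the size of its half, put $\widehat H_N=H_0$.

### Proof of Theorem 1

(a) Condition on the first half and suppose that $g$ is close to $f$. For the analysis, extend the second half by further independent observations. Then $\Pi$ is exactly a Poisson process with intensity measure $\mu=nP_f$, and $Y_x$ has mean $\lambda_x\bar t(x)$. From $M_g\asymp g|K_g|$ and $n\varepsilon\asymp L$ we get
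$$\lambda_x\ge L^{-6m}\big(M_g(x')/\varepsilon\big)^{1-\beta m}.\tag{1}$$
By (1) and Lemma 1(iv), $|U|$ is bounded by a polynomial in $\nu$. Thus $U$ is square integrable and $\mathbb EU=\int qP(\bar t)$. Since $\mathbb E\log t(X)-1=\int q\varphi(t)$,
$$\widetilde H_2+\frac1{|I_2|}\sum_{i\in I_2}\log f(X_i)=S+\int q\,[\varphi(t)-P(\bar t)]-(U-\mathbb EU),\tag{2}$$
where $S$ is the centred average of $\log t(X_i)$ over $I_2$.

First, $t\log^2t\le C\min\{1,2\sqrt t\}$ on $[0,T]$. Lemma 1 therefore gives
$$\mathbb ES^2\le\frac CN\Big(\int_Gf\eta^2+\delta_N\Big)\le CN^{-1-c}.$$

Second, we bound the bias. As $4/(m+2)>\alpha$, Lemmas 1 and 2 give
$$\int q\,|\varphi(t)-P(t)|\le\frac C{j^2}\Big(\int_Gf\eta^4+\int_{G^c}q\min\{1,j^4\sqrt t\}\Big)\le C\frac{(\log j)^m}{j^2}\delta_N.$$
We have $|P'(u)|\le Cj^4|u-1|$ on $[0,T]$, and $\beta+1/(m+2)>\alpha$. Hence
$$\int q\,|P(t)-P(\bar t)|\le Cj^4\int_Gf\eta\rho+Cj^2\int_{G^c}q\,|\bar t-t|\le Cj^4L^{-6}\delta_N\le CL^{-2}\delta_N.$$

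Third, we bound the variance of $U$. Let $D_y$ denote the increment caused by adding the point $y$ to $\Pi$. The Fock space identity (Last and Penrose, 2011) states that
$$\operatorname{Var}U=\sum_{r\ge1}\frac1{r!}\int(\mathbb ED_{y_1}\cdots D_{y_r}U)^2\,d\mu^{\otimes r}.$$
Taking differences of falling factorials, we find
$$\mathbb ED_{y_1}\cdots D_{y_r}U=\int q(x)\lambda_x^{-r}P^{(r)}(\bar t(x))\,\mathbf 1\{y_1,\dots,y_r\in x+W_x\}\,dx.$$
By Lemma 1(iv), the measure $q(x)\lambda_x^{-1}\mathbf 1\{y_1\in x+W_x\}\,dx$ has mass at most $C/N$. Apply the Cauchy–Schwarz inequality with this measure and integrate over the $y_i$. This yields
$$\operatorname{Var}U\le\frac CN\sum_{r=1}^j\int q\,\lambda_x^{1-r}\,\bar t^{\,r}P^{(r)}(\bar t)^2\,dx.$$

Lemma 1(ii) and (iii) give $\int_{G^c}q\bar t\le C\delta_N$. So the term $r=1$ is at most $Cj^8(\int_Gf\eta^2+\delta_N)\le CN^{-c}$. By (1) and $\beta m<1$, the other terms sum to at most
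$$L^{Cj}\Big(\int_Gf\,(\varepsilon/M_g)^{1-\beta m}+\delta_N\Big)\le CN^{C\kappa-c}.$$
These constants do not depend on $\kappa$. Choosing $\kappa$ small gives $\operatorname{Var}U\le CN^{-1-c}$. Thus (2) satisfies the bound in (a), and so does its counterpart for the other half.

It remains to handle the projection and the failure event. Let $\Delta=|H_0-H_N^*|$. We claim that $\mathbb E\Delta^4\le C$. By affine invariance we may assume mean zero and identity covariance. Then $|\log\|f\|_\infty|\le C$, and all one-dimensional marginal densities are at most $1$.

The variable $\log(\|f\|_\infty/f(X))$ has exponential tails by (4) in Appendix A. The absolute determinant in $H_0$ is the product of the distances from $X_{i+1}$ to the affine hull of $X_1,\dots,X_i$. Each distance has bounded second moment, and is less than $y$ with probability at most $2y$. This proves the claim.

Let $\mathcal E$ be the event that both pilots exist and are close to $f$, and that neither Poisson variable is too large. Then $\mathbb P(\mathcal E^c)\le N^{-8}$. The projection cannot increase the error when $\Delta\le N$, and the error never exceeds $N+\Delta$. Therefore
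$$\mathbb E(\widehat H_N-H_N^*)^2\le\mathbb E\big[(\widetilde H-H_N^*)^2;\mathcal E\big]+CN^{-2},$$
which proves (a).

(b) For $m\le3$ the bound in (a) is $o(N^{-1/2})$. Every $f\in\mathcal F_m$ satisfies $\operatorname{Var}\log f(X)\le m$; see Fradelizi, Madiman and Wang (2016). Hence $NR_m(N)^2\le m+o(1)$.

For the converse, take $f_\theta(x)\propto\exp(-e^\theta\|x\|)$ with $\theta\in\mathbb R$. Its Fisher information is $m$, and $H(f_\theta)=\text{const}-m\theta$. The van Trees inequality with increasingly flat priors gives $R_m(N)^2\ge m/N$.

(c) The upper bound follows from (a) and the variance bound in (b). The other assertions follow from Theorem 2 below, because $\alpha<1/2$. ∎

## 3 A lower bound near the generalized Gaussian distribution

The distribution $GG_\tau(m,s)$ has density proportional to $\exp(-\tau\|x\|^s)$. In this section, constants may also depend on the density $f_0$ and the number $B$ below.

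**Theorem 2.** *Let $m\ge2$, $s\ge1$ and $B>1$. Let $f_0$ be a $GG_\tau(m,s)$ density and $\mathcal N=\{f\in\mathcal F_m:f\le Bf_0\}$. For large $N$, every estimator $\check H_N$ satisfies*
$$\sup_{f\in\mathcal N}\mathbb P_f\big(|\check H_N-H(f)|\ge c\,\delta_NL^{-1-\sqrt5}\big)\ge\tfrac13.$$
*For every sequence of estimators and every $\gamma>\alpha$, there is a fixed $f\in\mathcal N$ with*
$$\limsup_{N\to\infty}\mathbb P_f\big(|\check H_N-H(f)|\ge N^{-\gamma}\big)\ge\tfrac13.$$

Put $p=(3+\sqrt5)/2$ and $r=(3-\sqrt5)/2$. For $a\in[0,1]$, define
$$h_a(u)=(1-a)u^p+au^r\qquad(0\le u\le1),$$
extended by $0$ for $u<0$ and by $1$ for $u>1$.

**Lemma 3.** *Each $h_a$ is log-concave. For every integer $k\ge2$, there are probability measures $\pi_0,\pi_1$ on $[0,1]$ with the same moments up to order $k$ such that*
$$e(u)=\int h_a(u)\log h_a(u)\,(\pi_1-\pi_0)(da)$$
*is nonnegative and $\int_0^1e(u)\,du\ge ck^{-1-\sqrt5}$.*

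*Proof.* For $0<u<1$ let $w=(1-a)u^p/h_a(u)$. Then $u(\log h_a)'=r+\sqrt5\,w>0$ and $uw'=\sqrt5\,w(1-w)$. Hence
$$u^2(\log h_a)''=5w(1-w)-r-\sqrt5\,w=-\Big(\sqrt5\,w-\frac{\sqrt5-1}2\Big)^2\le0.$$
The slope of $\log h_a$ drops to zero at $u=1$, so $h_a$ is log-concave on $\mathbb R$.

For continuous $\Phi$ on $[0,1]$, let $\widehat\Phi(l)$ be the Fourier coefficients of $\theta\mapsto\Phi((1-\cos\theta)/2)$. Put
$$\Lambda\Phi=\Phi(0)-\sum_{l\in\mathbb Z}v_l\widehat\Phi(l),\qquad v_l=\min\{1,(2-|l|/k)_+\}.$$
The $v_l$ are the coefficients of the de la Vallée Poussin kernel, whose $L^1$ norm is at most $3$. So $\Lambda$ is a signed measure of total variation at most $4$, and it annihilates polynomials of degree at most $k$. We can therefore write $\Lambda=2(\pi_1-\pi_0)$ with probability measures $\pi_0,\pi_1$.

If $z>0$ and $1+2z=\cosh\xi$ with $\xi>0$, then $a\mapsto1/(a+z)$ has coefficients $2e^{-|l|\xi}/\sinh\xi$. Thus $\Lambda[1/(\cdot+z)]\ge0$. For $2k^{-2}\le z\le3k^{-2}$ we have $\xi\asymp1/k$, and summing over $|l|\ge2k$ gives $\Lambda[1/(\cdot+z)]\ge ck^2$.

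Let $\Psi(y)=\Lambda[(\cdot+y)\log(\cdot+y)]$. By Taylor's theorem, $\Psi$ and $\Psi'$ vanish at infinity. Hence
$$\Psi(y)=\int_y^\infty(z-y)\,\Lambda[1/(\cdot+z)]\,dz.$$
This is nonnegative, and it is at least $ck^{-2}$ for $y\le k^{-2}$.

Finally, $h_a(u)=(u^r-u^p)(a+y)$ with $y=u^{\sqrt5}/(1-u^{\sqrt5})$. So $2e(u)=(u^r-u^p)\Psi(y)\ge0$. Integration over $u^{\sqrt5}\le k^{-2}/2$ gives
$$\int_0^1e(u)\,du\ge ck^{-2-2(r+1)/\sqrt5}=ck^{-1-\sqrt5}.\qquad∎$$

*Proof of Theorem 2.* Fix $R$ with $P_{f_0}(\|X\|\le R-1)\ge\max\{1/2,1/B\}$. For small $d>0$, choose $J\asymp d^{-(m-1)/2}$ unit vectors $e_i$ such that the caps
$$C_i=\{x:\|x\|\le R,\ \langle x,e_i\rangle>R-2d\}$$
are disjoint. Each cap has $f_0$-probability $v\asymp d^{(m+1)/2}$. Take $k=\lceil2L\rceil$ and $d=c\delta_N$, with $c$ so small that $4Nv\le k/e^2$.

Let $u_i(x)=(R-d-\langle x,e_i\rangle)/d$. For $\mathbf a\in[0,1]^J$, put
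$$F_{\mathbf a}(x)=f_0(x)\,\mathbf 1\{\|x\|\le R\}\prod_{i=1}^Jh_{a_i}(u_i(x)),\qquad Z=\int F_{\mathbf a},\qquad V=\int F_{\mathbf a}\log F_{\mathbf a}.$$
Then $\max\{1/2,1/B\}\le Z\le1$. The density $f_{\mathbf a}=F_{\mathbf a}/Z$ belongs to $\mathcal N$, and $H(f_{\mathbf a})=\log Z-V/Z$. We compare the priors $\pi_0^{\otimes J}$ and $\pi_1^{\otimes J}$.

First, the entropies are separated. Up to additive constants, $Z$ and $V$ are sums of $J$ independent terms of size $O(v)$, one for each cap. Both $Z$ and $\int F_{\mathbf a}\log f_0$ are affine in $\mathbf a$, so their means are the same under the two priors. The image of $f_0\,dx$ on $C_i$ under $u_i$ has density at least $cv$ on $(0,1)$. Lemma 3 therefore gives
$$\mathbb E_1V-\mathbb E_0V\ge cJvk^{-1-\sqrt5}\ge c\,\delta_NL^{-1-\sqrt5}.\tag{3}$$
The standard deviations of $Z$ and $V$ are $O(v\sqrt J)$. This is negligible compared with (3), because $J$ grows like a power of $N/L$. Since $V$ is bounded, $H(f_{\mathbf a})$ concentrates under the two priors at values at least $c\delta_NL^{-1-\sqrt5}$ apart.

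Second, the samples are indistinguishable. Draw $4N$ candidates from $f_0$, and accept each candidate $x$ with probability $F_{\mathbf a}(x)/f_0(x)$. Except with probability $e^{-cN}$, at least $N$ are accepted, and the first $N$ form a sample from $f_{\mathbf a}$.

Suppose that every cap contains at most $k$ candidates. Given the candidates, the probability of any pattern of acceptances is then a polynomial of degree at most $k$ in each $a_i$. Its mean is the same under both priors. The probability that some cap contains more than $k$ candidates is at most $J(4eNv/k)^k\le Je^{-k}\to0$. So the two marginal laws of the sample have total variation distance $o(1)$.

It follows that, under the equal mixture of the two priors, every estimator errs by at least $c\delta_NL^{-1-\sqrt5}$ with probability at least $1/2-o(1)$. This proves the first assertion.

For the second, fix disjoint nonempty open cones $\mathcal C_1,\mathcal C_2,\dots$. The argument above can be run with caps inside $\mathcal C_l$ only, with constants depending on $l$. It remains valid, uniformly, if $F_{\mathbf a}$ is multiplied by any fixed log-concave function with values in $[0,1]$ that equals $1$ on these caps and on $\{\|x\|\le R-1\}$.

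Choose $N_l\uparrow\infty$ so that this argument forces an error of at least $N_l^{-\gamma}$ with probability at least $1/3$. Now multiply together the cap factors for all $l$, using independent equal mixtures as priors. After normalisation we obtain a random $f\in\mathcal N$. Conditioning on all stages other than $l$ shows that
$$\mathbb E\,\mathbb P_f\big(|\check H_{N_l}-H(f)|\ge N_l^{-\gamma}\big)\ge\tfrac13$$
for every $l$. The reverse Fatou lemma gives the required $f$. ∎

## 4 A test statistic for $GG(m,s)$

Fix $s\ge1$. Let $\mu_s=\mathbb E\|X\|^s$, with sample version $\bar X_N^{(s)}$, and put
$$c_1=\frac{se}m\Big(\frac{\pi^{m/2}\Gamma(m/s+1)}{\Gamma(m/2+1)}\Big)^{s/m},\qquad\Delta_s(f)=\frac ms\log(c_1\mu_s)-H(f).$$
By the maximum entropy principle (Cadirci et al., 2020), $\Delta_s(f)\ge0$, with equality only for $GG_\tau(m,s)$ densities. Indeed, $\Delta_s(f)$ is the smallest Kullback–Leibler divergence of $f$ from this family, attained at $\tau=m/(s\mu_s)$. Replacing the nearest neighbour estimator in their statistic by $\widehat H_N$ gives
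$$T_N=\widehat H_N-\frac ms\log\big(c_1\bar X_N^{(s)}\big).$$
Large negative values are evidence against generalized Gaussianity.

**Proposition 1.** *(i) If $m\le3$, then for every $f\in\mathcal F_m$ the variable $\sqrt N\,(T_N+\Delta_s(f))$ converges in distribution to a centred normal law with variance*
$$\operatorname{Var}\Big(\log f(X)+\frac m{s\mu_s}\|X\|^s\Big).$$
*Under the null hypothesis this variance is zero.*

*(ii) If $m\ge4$, then $T_N+\Delta_s(f)=O_P(\delta_NL^{-2}(\log L)^{m+2})$ uniformly over $\mathcal F_m$. For any $b>0$, no statistic estimates $\Delta_s(f)$ with error $o_P(\delta_NL^{-1-\sqrt5})$ uniformly over $\{f\in\mathcal F_m:\Delta_s(f)\le b\}$.*

*Proof.* We have
$$T_N+\Delta_s(f)=\widehat H_N-H(f)-\frac ms\log\big(\bar X_N^{(s)}/\mu_s\big).$$
Borell's lemma gives $\mathbb E\|X\|^{2s}\le C_s\mu_s^2$, so the last term is $O_P(N^{-1/2})$ uniformly. Part (i) follows from Theorem 1(b), the central limit theorem and the delta method. The upper bound in (ii) follows from Theorem 1(a).

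For the lower bound, take $B=e^b$ in Theorem 2, so that $\Delta_s\le b$ on $\mathcal N$. Subtracting an estimator of $\Delta_s(f)$ from $(m/s)\log(c_1\bar X_N^{(s)})$ gives an estimator of $H(f)$ with additional error $O_P(N^{-1/2})$. This is negligible for $m\ge4$. ∎

## Appendix A. Local geometry of log-concave densities

Let $m\ge2$. We use the following estimate from cap covering theory (Bárány and Larman, 1988; see also Bárány, 2007). For every convex body $D\subset\mathbb R^m$ and every $y>0$,
$$\big|\{x\in D:\ |(D-x)\cap(x-D)|\le y\}\big|\le Cy^\alpha|D|^{1-\alpha}.$$
Write $\|\cdot\|_x$ for the norm with unit ball $K_g(x)$.

**Lemma 4.** *Let $g\in\mathcal F_m$ and $M_g(x)>0$.*

*(a) $M_g(x)\asymp g(x)|K_g(x)|$, and $g(x)\ge cM_g(x)^2\|g\|_\infty$.*

*(b) If $\|z-x\|_x\le1/8$, then $\frac12K_g(x)\subset K_g(z)\subset2K_g(x)$ and $M_g(z)\asymp M_g(x)$.*

*(c) $P_g(M_g\le y)\le Cy^\alpha$ for all $y>0$. In particular, $\max M_g\ge c$.*

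*Proof.* (a) The even log-concave function $v\mapsto\min\{g(x+v),g(x-v)\}$ lies between $g(x)/2$ and $g(x)$ on $K_g(x)$. Outside this set it is at most $g(x)2^{-\|v\|_x}$. Integration gives the first claim.

If $x_0$ is a mode, then $g\ge(\|g\|_\infty g(x)/2)^{1/2}$ on $(x_0+x+K_g(x))/2$. Hence $1\ge cM_g(x)(\|g\|_\infty/g(x))^{1/2}$.

(b) Concavity gives $|\log g(x+v)-\log g(x)|\le\|v\|_x\log2$ for $v\in K_g(x)$. So if $\|z-x\|_x\le1/4$ and $\|w\|_x\le1/2$, then $g(z\pm w)\ge g(z)/2$. This is the first inclusion. Under the stated hypothesis it gives $\|z-x\|_z\le1/4$, and we may exchange $x$ and $z$. Now use (a).

(c) Let $D_i=\{g\ge2^{-i}\|g\|_\infty\}$ for $i\ge1$. Log-concavity gives $D_i\subset x_0+i(D_1-x_0)$, so
$$|D_i|\le2i^m/\|g\|_\infty.\tag{4}$$
For $z\in D_i$ we have $M_g(z)\ge2^{-i}\|g\|_\infty|(D_i-z)\cap(z-D_i)|$. Sum the cap covering estimate over the sets $\{2^{-i}<g/\|g\|_\infty\le2^{1-i}\}$. Since $\alpha<1$, we obtain
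$$P_g(M_g\le y)\le Cy^\alpha\sum_{i\ge1}(2^{-i}i^m)^{1-\alpha}\le Cy^\alpha.\qquad∎$$

**Lemma 5.** *There are $A\ge2$ and $c_*>0$, depending only on $m$, such that the following hold if $f,g$ are close and $M_g(x)\ge A\varepsilon$.*

*(a) $|\log f(x+v)-\log f(x)|\le C\|v\|_x$ for $\|v\|_x\le c_*$.*

*(b) $|f(x)/g(x)-1|\le C\eta(x)\le1/2$.*

*(c) $M_f(x)\ge cM_g(x)$.*

*Proof.* The statement is affine invariant. By John's theorem we may assume $x=0$ and $\mathbb B\subset K_g(0)\subset\sqrt m\,\mathbb B$, where $\mathbb B$ is the unit ball. Then $g(0)\asymp M_g(0)$, and $g(0)/2\le g\le2g(0)$ on $\mathbb B$. For every ball $E\subset\mathbb B$ of radius $h$, closeness gives
$$\big|\sqrt{P_f(E)/P_g(E)}-1\big|\le C\sqrt{\varepsilon/(M_g(0)h^m)}.\tag{5}$$
For large $A$, the mean of $f$ on each such ball of radius $1/4$ therefore lies in $[g(0)/4,4g(0)]$.

The closed convex set $\{f\ge g(0)/4\}$ meets all these balls, so by separation it contains $\mathbb B/2$. For $y\in\mathbb B/2$, we have $f\ge(f(y)g(0)/4)^{1/2}$ on the ball $y/2+\mathbb B/4$. Hence $f(y)\le64g(0)$.

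Thus $\log f$ has bounded oscillation on $\mathbb B/2$. Being concave, it is $C$-Lipschitz on $\mathbb B/4$. This proves (a) and (c). For (b), apply (5) to $E=\eta(0)\mathbb B$, on which $\log f$ and $\log g$ vary by at most $C\eta(0)$, and increase $A$ if necessary. ∎

*Proof of Lemma 1.* Move $o$ to the origin. By Lemmas 4(c) and 5(c), both $M_g(0)$ and $M_f(0)$ are at least $c$. Lemma 4(a) then gives $g(0)\ge c\|g\|_\infty$ and $f(0)\ge c\|f\|_\infty$. By log-concavity,
$$f(\theta y)\ge cf(y),\qquad g(\theta y)\ge cg(y)\qquad(y\in\mathbb R^m,\ 0\le\theta\le1).\tag{6}$$

(i) Write $x'=\theta x$. For $v\in W_x$, (6) and Lemma 5 give
$$f(x+v)\le Cf(x'+\theta v)\le Tq(x).\tag{7}$$
So $t,\bar t\le T$. The assertions on $G$ follow from Lemma 5(a) and (b).

(ii) Lemma 5(c), with $f$ and $g$ exchanged, shows that $\{M_g\le y\}\subset\{M_f\le Cy\}$ for $y\ge A\varepsilon$. By Lemma 4(c), this set has $P_f$-measure at most $Cy^\alpha$. Take $y=A\varepsilon$ to bound $P_f(G^c)$. For the integrals, sum over the dyadic ranges of $M_g$ between $A\varepsilon$ and $1$.

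(iii) Write the points of $G^c$ as $(1+u)b$, with $b\in\partial G$ and $u>0$. Lebesgue measure is the product of $\omega(du)=(1+u)^{m-1}du$ and a measure on $\partial G$. On each ray, $q=g(b)$ and $W_x=W_b$ are constant.

Fix $b$. For $v\in W_b$, let $F_v(u)=f((1+u)b+v)/g(b)$, which is at most $T$ by (7). Let $I=\int_0^\infty F_0\,d\omega$. The integral of $g(b)I$ over $\partial G$ is $P_f(G^c)\le C\delta_N$. So it suffices to prove both estimates on one ray, with $q$ omitted and $I$ in place of $\delta_N$.

Put $\sigma=L^{-6}/c_*$. By Lemma 5, $f\ge cg(b)$ on $b+W_b/\sigma$. Apply log-concavity to the convex combinations
$$(1+u)b+v=(1-\sigma)\Big(1+\frac u{1-\sigma}\Big)b+\sigma\Big(b+\frac v\sigma\Big),$$
$$(1+(1-\sigma)u)b=(1-\sigma)\big((1+u)b+v\big)+\sigma\Big(b-\frac{1-\sigma}\sigma v\Big).$$
Using $F_0,F_v\le T$, we obtain
$$e^{-C\sigma}F_0\big(u/(1-\sigma)\big)\le F_v(u)\le e^{C\sigma}F_0\big((1-\sigma)u\big).$$
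Both $t$ and $\bar t$ lie between these bounds. By a change of variable, each bound has $\omega$-integral $(1+O(\sigma))I$. Hence $\int|\bar t-t|\,d\omega\le C\sigma I$.

Next, $F_0(0)\in[1/2,3/2]$. Let $u_0=\sup\{u:F_0(u)\ge F_0(0)/2\}$, which is positive and finite. Then $\omega[0,u_0]\le4I$, and $F_0(u)\le2\cdot2^{-u/u_0}$ for $u>u_0$. Also $\omega[0,lu_0]\le l^m\omega[0,u_0]$ for $l\ge1$. These bounds give $\int\min\{1,y\sqrt{F_0}\}\,d\omega\le C(\log y)^mI$.

(iv) Fix $y$, and consider the points $x$ with $y\in x+W_x$. We treat $x\in G$ and $x\notin G$ separately. In each case it suffices to find one symmetric convex body $W$ such that $W_x\subset CW$ and $|W_x|\ge c|W|$ for all these $x$. Indeed, they then all lie in $y+CW$.

For $x\in G$, Lemma 4(b) shows that $W=L^{-6}(\varepsilon/M_g(y))^\beta K_g(y)$ works.

For $x\notin G$, write $x'=\theta x$ and $z=\theta y$. Then $z\in x'+W_x$. By Lemma 4(b), $K_g(z)$ and $K_g(x')$ are comparable within a factor of two, and $M_g(z)$ lies in a fixed interval $[c\varepsilon,C\varepsilon]$. Let $z_1$ be the point of $[0,y]$ nearest to $0$ at which $M_g$ lies in this interval. It depends only on $y$.

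Write $z_1=\theta_1z$. Since $M_g(z_1)\ge M_g(z)^{\theta_1}M_g(0)^{1-\theta_1}$ and $M_g(0)\ge c$, we have $\theta_1\ge1/2$ for large $N$. Put $\chi=g(z_1)/g(z)$. By (6), $\chi\ge c$, and
$$g(z_1\pm\theta_1v)\ge cg(z_1)/\chi\qquad\text{for }v\in K_g(z).$$
Concavity of $\log g$ now gives $K_g(z)\subset C\log(2+\chi)\,K_g(z_1)$. Therefore
$$M_g(z_1)\ge c\,\chi\,\log^{-m}(2+\chi)\,M_g(z),$$
which forces $\chi\le C$. So $K_g(z)\subset CK_g(z_1)$, and $|K_g(z)|\asymp|K_g(z_1)|$ by Lemma 4(a). Since $\rho$ is constant on $G^c$, the body $W=\rho K_g(z_1)$ works. ∎
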